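\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\tm}[1]{#1^{(t)}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Smin}{S_{\min}}
\newcommand{\Smax}{S_{\max}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Nor}{\mathsf{N}}
\newcommand{\Pun}{\mathsf{P}}

\title{\bf Tacit Collusion in Single-token and Two-token Blockchains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kiayias, Lazos and Penna showed that a two-token proof-of-stake system has an equilibrium that is viable, decentralized, stable and feasible. Since its $m$ users meet repeatedly, there may also be equilibria in which they tacitly agree to pay almost nothing. We ask what can be guaranteed in \emph{every} perfect public equilibrium. In our version of their model, validators price the stake competitively and break even on their trades with users. A user can buy a limited amount of stake, unobserved and at the quoted price, just before paying her fee.

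With a single stable token, patient users can bring the fees arbitrarily close to zero, whatever the reward policy. With two tokens we prove an exact anti-folk theorem. If a user can pay anonymously and can buy about a $1/m$ fraction of the stake, then expected fees are at least competitive in every round of every equilibrium, for every discount factor. The threshold is sharp. The reason is that the fee war which should punish a defector raises the price of the staking token, and she can buy that token first.

For general fee games with independent types, we replace the minmax constraints of the folk theorem by \emph{hedged minmax} constraints. They are necessary at every discount factor. With known payoffs, observed actions and patient users, they characterize pure equilibrium payoffs up to boundary points. As a result, given enough tradable stake, the one-shot welfare guarantees of proportional allocation ($1/2$) and of pay-as-bid auctions ($1-1/e$) hold in every equilibrium of the repeated game.
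\end{abstract}

\section{Introduction}
A proof-of-stake (PoS) blockchain is paid for by its users. Their fees cover the costs of the validators and give value to the stake that secures the system. \citet{KLP}, henceforth KLP, ask when a token policy can meet four requirements at once:
\begin{enumerate}
\item {\bf Viability.} Users and validators keep taking part.
\item {\bf Decentralization and skin in the game.} Several validators each hold a valuable stake.
\item {\bf Stability.} The token used for fees has a steady price.
\item {\bf Feasibility.} The system needs neither buybacks nor exponentially growing balances.
\end{enumerate}
Their answer uses a stable token $\B$ for fees and a floating token $\A$ for staking. Given an oracle for the value of the service, they construct an equilibrium with all four properties. They leave open which on-chain proxy could replace the oracle, and whether players who can influence the proxy would manipulate it.

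The existence of one good equilibrium is a weak guarantee here. The service is shared in proportion to payments, so if all users divide their fees by a thousand, each receives the same service as before. The folk theorem says that patient users can enforce such an agreement by threatening a fee war. Patience is measured per round, and rounds are short. The cartel also defeats the obvious proxy, since its fees look exactly like weak demand.

We therefore ask whether token design can meet the four requirements in \emph{every} equilibrium, however patient the users are.

\subsection{Main contributions}
We keep the KLP model of $m$ users and $n$ price-taking validators, and let the users react to the public history. The market for $\A$ is open both before and after the stake is recorded. A user may buy up to a fraction $\Lambda$ of its supply, unobserved and at the quoted price. We call $\beta=\frac{n-1}{n}\Lambda$ the \emph{depth} of the market. Equilibrium means perfect public equilibrium in which users make no expected trading profit; this last condition is automatic for pure strategies.

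\begin{itemize}
\item \emph{A single stable token admits cartels.} For every reward policy, patient users have equilibria with arbitrarily small fees. The system must then buy tokens back, let balances explode, or accept a negligible stake (Theorem~\ref{th:single}). Under natural pricing conditions, cartels survive in any system whose token prices can jump only by a bounded factor (Theorem~\ref{th:jumps}).

\item \emph{Two tokens eliminate them.} Suppose that anonymous payments are possible and $\beta\ge 1/m$. Then, for every discount factor, expected fees and the value of the stake are at least competitive in every round of every equilibrium. If $\beta<1/m$, patient users can drive both to zero (Theorem~\ref{th:two}). The mechanism needs no oracle for the service value. In pure equilibria the fees themselves are an accurate proxy for it.
\end{itemize}

A cartel punishes a defector by raising fees, which moves money from the users to the stakers. A defector who has just bought a $1/m$ share of the future fees recovers the average user's loss. So the volatility of $\A$ is what keeps the fee market competitive, and a stable token cannot play this role. This separation between one and two tokens holds even when the service value is constant and known to all.

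The effect is not specific to the KLP payoffs.

\begin{itemize}
\item \emph{A folk theorem with tradable stake.} In any fee game with types independent across users and rounds, equilibrium payoffs satisfy a family of hedged minmax constraints (Theorem~\ref{th:necessary}). With known payoffs and observed actions, every interior feasible payoff that strictly satisfies their pure-strategy version is attained by patient users (Theorem~\ref{th:sufficient}). The case $\beta=0$ is the classical folk theorem.

\item \emph{Identified users.} Suppose that anonymous payments are impossible, the service value is constant and $\beta\ge 2/(m-1)$. As users become patient, the lowest equilibrium fees tend to exactly $(\frac{m-1}{m+1})^2$ times the service value (Corollary~\ref{cor:identified}).

\item \emph{Heterogeneous users.} Suppose that $\beta$ is at least each user's expected share of the optimal allocation. With independent private values, every equilibrium attains $1/2$ of the optimal welfare under proportional allocation, and $1-1/e$ under pay-as-bid. With $k$ pay-as-bid slots, known values and $\beta\ge1/k$, every pure equilibrium plays an efficient one-shot equilibrium in every round (Corollary~\ref{cor:poa}).
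\end{itemize}

\medskip
\noindent{\bf Related work.}
The model and the pricing of stake come from KLP, who build on \citet{Hafner}. Other work studies token burning \citep{KLS}, participation dynamics \citep{FPSV} and reserve depletion \citep{PS}. Transaction fee mechanism design considers side contracts within a single block \citep{Roughgarden,CS}. To our knowledge, the effect of the token structure on tacit collusion has not been analysed before.

Our cartels are the trigger strategies of \citet{Friedman}, and Theorem~\ref{th:sufficient} adapts the construction of \citet{FM}. Anti-folk theorems for large games \citep{Green,Sabourian,PRU} rely on deviations being hard to detect. They are approximate and fix the discount factor $\delta$; the error bound of \citet{PRU} grows like $\delta/(1-\delta)$. Theorem~\ref{th:two} is exact, holds for all $\delta$, and allows every deviation to be detected.

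It is known that weakening punishments can hinder collusion, through cross-ownership \citep{Malueg}, vertical integration \citep{NW} or constraints on bids \citep{CO}. \citet{HL} study firms that trade on the effect of their own actions on a competitor's stock. The summation in the proof of Theorem~\ref{th:two} is related to the budget-balance argument of \citet{Holmstrom}: the validators are the cartel's budget breaker, and token $\A$ lets a member take their side \citep[cf.][]{EK}. \citet{HS} obtain a different impossibility for symmetric punishments.

The one-shot inequalities in Corollary~\ref{cor:poa} are due to \citet{CV} and \citet{ST}; see also \citet{HHT}. They are known to extend to no-regret learning, which does not cover equilibria sustained by threats. Repeated mechanisms with artificial currency do give guarantees against arbitrary opponents \citep{GBI,Csoka}, but they fix entitlements in advance and raise no revenue.

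\section{Model description and notation}\label{sec:model}
There are $m\ge2$ users and $n\ge2$ validators. All are risk neutral and have discount factor $\delta\in(0,1)$. We write
\[
c=\frac{m-1}{m},\qquad \kappa=\frac{n-1}{n}.
\]

\begin{assumption}[service value]\label{asm:service}
The service value $\tm S$ is an exogenous random process with values in $[\Smin,\Smax]$, where $\Smin>0$. All information about it is public, and $\tm S$ is known at the start of round $t$.
\end{assumption}

Suppose that the service value is $S$ and user $i$ pays fees worth $b_i\ge0$ units of money. Her payoff is
\begin{equation}\label{eq:stage}
\pi_i=S\,\frac{b_i}{F}-b_i,\qquad F=\sum_j b_j,
\end{equation}
with $\pi_i=0$ if $F=0$. This is the proportional scheme of KLP. Our $\tm S$ stands for their $\delta\, g(n)\,S^{(t+1)}$.

We describe the two-token system here and the single-token system in Section~\ref{sec:single}. Token $\A$ has fixed supply $1$. As in KLP, users may hold it but only validators stake it. Each round has two parts.

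\paragraph{Subround I (trade \& stake):} The service value and a fresh public random number are revealed. Token $\A$ trades at price $P$. The validators' stakes are then recorded.

\paragraph{Subround II (trade \& pay):} Token $\A$ trades at price $Q$. Each user privately chooses a holding in $[0,\Lambda]$, where $\Lambda\le 1$. Users then order $\B$ tokens at price $1$ and pay their fees. The system issues exactly the amount ordered, as rewards proportional to the recorded stakes, and the validators sell it to the users. The fees are burned.

\medskip
Thus $\B$ is stable, no token is bought back, and the stakers receive $F$. As in the user minting of KLP (their Remark~5), the system must be able to supply $\B$ at par. It does not need to know $S$. Storing $\B$ only loses interest, so we disregard it.

What users learn about each other depends on the ledger.
\begin{itemize}
\item An \emph{identified} ledger shows every $b_i$.
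\item On a \emph{pseudonymous} ledger a user splits $b_i$ into finitely many payments and may sign any of them with her identity. The ledger shows the signed payments with their payers, and the multiset of unsigned amounts.
\item A \emph{shielded} ledger shows only $F$.
\end{itemize}

A \emph{history} $h$ consists of all public information when the first market of a round opens, and $h'$ denotes the next history. A \emph{profile} $\sigma$ assigns to every history a stage strategy for each user, with uniformly bounded payments. Users may randomize independently. The profile is \emph{pure} if they use no private randomization. Given $\sigma$, we use the following notation.
\begin{itemize}
\item $\bar F(h)$ = expected fees in the current round.
\item $G(h)$ = expected discounted sum of fees from $h$ on.
\item $U_i(h)$ = expected discounted sum of $\pi_i$ from $h$ on.
\item $V(h)$ = expected discounted sum of service values from $h$ on, which does not depend on play.
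\end{itemize}

\paragraph{Prices.} Validators take prices and fees as given. One who stakes $x$ while the others stake $x'$ in total earns $\bar F x/(x+x')-(P-Q)x$, less a fixed operating cost $v$. The symmetric stake $x=1/n$ is optimal exactly when $P-Q=\kappa\bar F$. Validators are willing to carry the supply into the next round when $Q(h)=\delta\,\E_\sigma P(h')$. These are the conditions in Lemma~2 of KLP, and we impose them at every history. Their unique bounded solution is
\begin{equation}\label{eq:prices}
P(h)=\kappa\, G(h),\qquad Q(h)=\kappa\,\delta\,\E_\sigma G(h').
\end{equation}
So $P(h)$ is the value of the total stake. Since $Q\le P$, a user gains nothing by holding $\A$ while the stakes are recorded. If she buys $y$ at price $Q$ and sells it in the next round, her discounted gain is
\begin{equation}\label{eq:gain}
\alpha\,\delta\,\bigl(G(h')-\E_\sigma G(h')\bigr),\qquad \alpha=\kappa y\in[0,\beta],\quad \beta:=\kappa\Lambda .
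\end{equation}

\begin{definition}[equilibrium]\label{def:eq}
A profile $\sigma$ is an \emph{equilibrium} if, at every history and under the prices \eqref{eq:prices}, each user maximizes her expected discounted payoff, trading gains included, by following $\sigma$ and holding no $\A$.
\end{definition}

\begin{remark}[the market]
In a pure profile, a user who follows $\sigma$ has zero expected gain \eqref{eq:gain}, so asking her to hold no $\A$ is no restriction. In a mixed profile, it requires that she cannot profit at the validators' expense by trading on her own randomization. KLP let players buy any amount at the quoted price, while we only allow $\Lambda$. On the other hand, their market opens once per round and ours twice. Section~\ref{sec:frictions} gives a bound that needs only one trade.
\end{remark}

\begin{lemma}[hedged incentive constraints]\label{le:ic}
A profile $\sigma$ is an equilibrium if and only if, for every history $h$, user $i$, stage strategy $a_i$ and $\alpha\in[0,\beta]$,
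\begin{equation}\label{eq:ic}
\E_{a_i,\sigma_{-i}}\bigl[\pi_i+\delta\,(U_i+\alpha G)(h')\bigr]\le \E_{\sigma}\bigl[\pi_i+\delta\,(U_i+\alpha G)(h')\bigr].
\end{equation}
The right-hand side equals $(U_i+\alpha G)(h)-\alpha\bar F(h)$.
\end{lemma}

The proof is in Appendix~\ref{app:ic}. The lemma says that a threat must lower $U_i+\alpha G$ for every available $\alpha$.

In the \emph{competitive profile} each user always pays $cS/m$, so that $F=cS$. This is the behaviour analysed by KLP. When the others pay $c^2S$ in total, \eqref{eq:stage} is concave in $b_i$ and has zero derivative at $cS/m$. Continuation values do not depend on current play, so the competitive profile is an equilibrium by Lemma~\ref{le:ic}.

\section{Single token mechanisms}\label{sec:single}
\subsection{Cartel equilibria}
Fix $\varphi\in(0,1/4]$. In the \emph{$\varphi$-cartel}, each user pays $\varphi S/m$ as long as the ledger has always agreed with this rule. On a pseudonymous ledger she makes one signed payment. After any disagreement, play is competitive forever.

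\begin{lemma}\label{le:cartel}
On any of the three ledgers, the $\varphi$-cartel is an equilibrium for every $\varphi\in(0,1/4]$, provided that
\[
\beta<\frac1m\qquad\text{and}\qquad \frac{\delta}{1-\delta}\ge\frac{4m}{1-m\beta}\cdot\frac{\Smax}{\Smin}.
\]
\end{lemma}
\begin{proof}
Only the cartel phase needs checking. There $U_i=(1-\varphi)V/m$ and $G=\varphi V$. The same formulas hold in the competitive phase with $c$ in place of $\varphi$. Every deviation is detected and gains at most $\Smax$ in the current round. Since $c-\varphi\ge1/4$, it lowers $\delta(U_i+\alpha G)(h')$ by
\begin{equation}\label{eq:loss}
\delta\,(c-\varphi)\Bigl(\frac1m-\alpha\Bigr)V(h')\ \ge\ \frac{\delta}{1-\delta}\cdot\frac{(1-m\beta)\,\Smin}{4m}.
\end{equation}
This is at least $\Smax$, so Lemma~\ref{le:ic} applies.
\end{proof}

\subsection{Stable prices}
Consider the single-token system of KLP with proportional rewards, and let the price be $1$ after every history. Spare tokens then only lose interest, so the users play the game above with $\beta=0$. Let $\tm R$ be the total reward, announced before validators stake, and let $\tm X$ be the total stake. The staking condition of KLP (their Corollary~1) and their no buyback condition (their Definition~4) read
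\begin{equation}\label{eq:klp}
\tm X=\frac{\delta\kappa}{1-\delta}\,\tm R,\qquad \tm X+\tm R-X^{(t+1)}\le \tm F .
\end{equation}
The inequality says that validators sell no more tokens than users buy. The rewards may depend on the history in any way.

\begin{theorem}\label{th:single}
Let $\delta/(1-\delta)\ge4m\Smax/\Smin$. For every stable single-token policy as above and every $\varphi\in(0,1/4]$, there is an equilibrium with $\tm F=\varphi\tm S$ in all rounds. On every path of this equilibrium, at least one of the following holds:
\begin{enumerate}
\item the system buys tokens back;
\item the stake grows exponentially;
\item $\tm X\le\delta\varphi\Smax/(1-\delta)$ and $\tm R\le\varphi\Smax/\kappa$ for all $t$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the $\varphi$-cartel of Lemma~\ref{le:cartel} and put $\bar X=\delta\varphi\Smax/(1-\delta)$. Without buybacks, \eqref{eq:klp} and $\kappa\le1$ give $X^{(t+1)}\ge \tm X/\delta-\varphi\Smax$. Equivalently,
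\[
X^{(t+1)}-\bar X\ge(\tm X-\bar X)/\delta .
\]
So the stake grows exponentially if it ever exceeds $\bar X$. Otherwise the third case holds by \eqref{eq:klp}.
\end{proof}

The first two cases violate feasibility. In the third, for small $\varphi$, the stake is negligible and the rewards do not cover the cost $nv$.

\subsection{Approximately stable prices}
Letting prices move by a bounded factor does not help. The next statement does not depend on how prices are formed.

\begin{theorem}\label{th:jumps}
Fix $\rho,K\ge1$. Let $\delta/(1-\delta)\ge 8m\Smax/\Smin$ and $0<\varphi\le \Smin/(16m\rho K\Smax)$. Consider a system with any number of tokens, whose users play \eqref{eq:stage} and may buy any part of the supply before paying. Suppose that its prices under the $\varphi$-cartel satisfy the following conditions.
\begin{enumerate}
\item In the competitive phase, no user gains by deviating or trading.
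\item In the cartel phase, a complying user has no positive expected trading gain, and all tokens together are worth at most $K\,G(h)$.
\item No price rises by more than a factor $\rho$ from one market to the next.
\end{enumerate}
Then no user gains by deviating from the $\varphi$-cartel at any history.
\end{theorem}
\begin{proof}
By the first two conditions, it suffices to consider a single deviation in the cartel phase, combined with a purchase that is resold at the next market. This gains at most $\Smax+\rho K\varphi\Smax/(1-\delta)$. By \eqref{eq:loss} with $\alpha=\beta=0$, it costs at least $\delta\Smin/(4m(1-\delta))$ in later payoffs. Since $\delta\ge1/2$, each of the two terms of the gain is at most half of this cost.
\end{proof}

The first condition says that the system works as designed, and the second excludes free profits and unbounded bubbles. A system with these properties can bound the fees of patient users away from zero only if some token can jump by an unbounded factor.

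\section{Two-token mechanisms}\label{sec:two}
\subsection{An exact anti-folk theorem}
Token $\A$ can make such jumps. We now show that this rules out every cartel, including those with asymmetric, randomized or short punishments.

\begin{theorem}\label{th:two}
Consider the two-token system of Section~\ref{sec:model} with a pseudonymous or shielded ledger, and let $\beta\ge1/m$. For every $\delta\in(0,1)$ an equilibrium exists. Every equilibrium satisfies the following at every history $h$, where $S$ is the current service value.
\begin{enumerate}
\item $\E_\sigma[cS/F]\le1$. Hence $\bar F(h)\ge cS$, and $F\ge cS$ if the equilibrium is pure.
\item $cV(h)\le G(h)\le V(h)$. Hence the stake is worth at least its competitive value $\kappa cV(h)$.
\item If the ledger is shielded, the equilibrium is pure and all users pay positive fees at $h$, then $F=cS$.
\end{enumerate}
If instead $\beta<1/m$ and $\delta$ is close enough to $1$, there are pure equilibria with arbitrarily small fees and stake value.
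\end{theorem}

\begin{proof}
The competitive profile gives existence, and Lemma~\ref{le:cartel} gives the last claim. Now let $\beta\ge1/m$ and fix an equilibrium. Put
\[
W=\sum_iU_i+G,\qquad D=V-W .
\]
By \eqref{eq:stage}, $D(h)$ is the expected discounted service value of the rounds in which nobody pays. So $D$ is nonnegative and bounded.

Fix $h$ and $\varepsilon>0$. Let user $i$ draw her action as prescribed and add an unsigned payment $\varepsilon$. On a shielded ledger she simply pays $\varepsilon$ more. The distribution of $h'$ is then \emph{the same for every $i$}; write $\E_\varepsilon$ for its expectation. Let $b_i$ and $F$ denote the prescribed payments and their total. The stage payoffs of the $m$ users, each under her own deviation, add up to
\[
\sum_i\Bigl(S\,\frac{b_i+\varepsilon}{F+\varepsilon}-b_i-\varepsilon\Bigr)
=S+(m-1)\frac{S\varepsilon}{F+\varepsilon}-F-m\varepsilon .
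\]
Apply \eqref{eq:ic} to these $m$ deviations with $\alpha=1/m$ and add the inequalities. Since $\sum_i(U_i+G/m)=W$, and $\bar F(h)$ cancels, we get
\[
S+(m-1)\,\E_\sigma\Bigl[\frac{S\varepsilon}{F+\varepsilon}\Bigr]-m\varepsilon+\delta\,\E_\varepsilon W(h')\le W(h).
\]
The service value is exogenous, so $V(h)=S+\delta\,\E_\varepsilon V(h')$. Subtracting this identity gives
\begin{equation}\label{eq:key}
D(h)+m\varepsilon\Bigl(\E_\sigma\Bigl[\frac{cS}{F+\varepsilon}\Bigr]-1\Bigr)\le\delta\,\E_\varepsilon D(h').
\end{equation}

In particular $D(h)\le\delta\sup D+m\varepsilon$ for all $h$ and all $\varepsilon>0$. Thus $\sup D\le\delta\sup D$, and $D$ vanishes at every history. Now \eqref{eq:key} says that $\E_\sigma[cS/(F+\varepsilon)]\le1$. Monotone convergence as $\varepsilon\downarrow0$ gives $\E_\sigma[cS/F]\le 1$, and Jensen's inequality gives $\bar F(h)\ge cS$. This proves the first item.

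Summing over rounds gives $G\ge cV$. A user can always pay nothing, so $U_i\ge0$ and $G\le W=V$. With \eqref{eq:prices}, this proves the second item.

Under the hypotheses of the third item, every user can also change her payment by any $\varepsilon\in(-\min_ib_i,0)$. The distribution of $h'$ again does not depend on who does so, and \eqref{eq:key} still holds. As $D=0$ and $\varepsilon<0$, it gives $F+\varepsilon\le cS$. Letting $\varepsilon\uparrow0$ yields $F\le cS$.
\end{proof}

Since $\kappa\ge1/2$, it is enough that $\Lambda\ge2/m$. Stability and feasibility hold by construction, and the second item gives skin in the game. A validator's expected profit per round is $\bar F/n^2-v\ge cS/n^2-v$. So validators cover their costs in every equilibrium whenever they do in the competitive one.

\begin{remark}[fees as a proxy]
Theorem~\ref{th:two} answers the question of KLP on proxies, as far as manipulation by users is concerned. Under its hypotheses, the on-chain quantity $F/c$ never underestimates $S$ in a pure equilibrium. Its expected discounted sum is at most $V/c$, so on average it overestimates $S$ by a fraction of at most $1/(m-1)$. In the setting of the third item it equals $S$. With a single stable token it can be too small by any factor.
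\end{remark}

\subsection{Trading frictions}\label{sec:frictions}
The proof above uses costless trades and correct prices after a deviation. If users can delegate their stake and collect rewards, an approximate bound needs neither. Below, the markup $s\ge0$ stands for spread, slippage and commission.

\begin{proposition}\label{pr:frictions}
Let $1/m<\beta<1$, and fix any ledger, profile and history $h$. Suppose that each user has the option of paying $(1+s)\beta\,G(h)$ for a fraction $\beta$ of all fees from $h$ on. If no user gains by taking this option and changing her payments, then
\[
G(h)\ge\frac{m\beta-1}{(1+s)m\beta-1}\,V(h).
\]
The competitive profile satisfies this hypothesis whenever $s\ge\beta$.
\end{proposition}
\begin{proof}
Let user $i$ take the option and pay $\beta S$ in every round. Whatever the others do, she earns $\beta(S^2/F-S+F)\ge\beta S$ per round. Hence $U_i\ge\beta V-(1+s)\beta G$ at $h$. Sum over $i$ and use $\sum_iU_i\le V-G$.

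Against competitive opponents, her best stage payoff with the option is $S(1-2c\sqrt{1-\beta}+c^2)$. This exceeds the competitive payoff $S(1-c)^2$ by
\[
2cS\bigl(1-\sqrt{1-\beta}\bigr)\le \frac{2\beta\,cS}{2-\beta}\le(1+\beta)\beta\,cS .
\]
So the option is worth at most $(1+\beta)\beta\,G(h)$.
\end{proof}

\section{General fee games}\label{sec:general}
We now replace \eqref{eq:stage} by an arbitrary fixed \emph{fee game}. In each round, after choosing her holding of $\A$, user $i$ privately draws a type $\theta_i$ from her own distribution and chooses an action. Types are independent across users and rounds. Types and actions determine payoffs $\pi_i$, which are bounded above, and total fees $F\ge0$. The ledger shows an arbitrary signal of the actions.

A stage strategy now maps types to actions. We require profiles to have uniformly bounded expected stage payoffs and fees. The prices \eqref{eq:prices}, Definition~\ref{def:eq} and Lemma~\ref{le:ic} are unchanged. We write $u_i=(1-\delta)U_i$ and $r=(1-\delta)G$ for average payoffs and average fees.

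\subsection{A folk theorem with tradable stake}
For a profile $\mu$ of stage strategies, let $F(\mu)$ be its expected fees. Let $\BR_i(\mu)$ be the supremum of the expected payoff of user $i$ against $\mu_{-i}$.

\begin{definition}[hedged minmax]
The \emph{hedged minmax} of user $i$ at $\alpha\ge0$ is
\[
g_i(\alpha)=\inf_\mu\bigl[\BR_i(\mu)+\alpha F(\mu)\bigr].
\]
We write $g_i^{\rm pure}(\alpha)$ when the infimum is taken over pure $\mu$.
\end{definition}

\begin{theorem}\label{th:necessary}
For every fee game, ledger and discount factor, every equilibrium satisfies
\[
u_i(h)+\alpha\, r(h)\ge g_i(\alpha)
\]
for all histories $h$, users $i$ and $\alpha\in[0,\beta]$. Pure equilibria satisfy the same bound with $g_i^{\rm pure}$.
\end{theorem}
\begin{proof}
Let $L$ be the infimum of $U_i+\alpha G$ over all histories; it is finite. Taking the supremum over $a_i$ in \eqref{eq:ic} gives
\[
(U_i+\alpha G)(h)\ge\BR_i(\sigma(h))+\alpha\bar F(h)+\delta L\ge g_i(\alpha)+\delta L .
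\]
Hence $(1-\delta)L\ge g_i(\alpha)$. If $\sigma$ is pure, then so is every $\sigma(h)$.
\end{proof}

For patient users there are essentially no other constraints. Suppose that there are no private types. Let $\mathcal C\subseteq\mathbb R^{m+1}$ be the convex hull of the vectors $(\pi_1(a),\dots,\pi_m(a),F(a))$ over all action profiles $a$.

\begin{theorem}\label{th:sufficient}
Consider a fee game without private types, on a ledger that shows every user's action. Let $(u,r)$ lie in the interior of $\mathcal C$, and suppose that $u_i+\alpha r>g_i^{\rm pure}(\alpha)$ for all $i$ and all $\alpha\in[0,\beta]$. Then, for every $\delta$ close enough to $1$, some pure equilibrium has expected average payoffs $u$ and expected average fees $r$.
\end{theorem}

The proof is in Appendix~\ref{app:sufficient}. It finds, for each user, one punishment that works against all her hedges at once. It also keeps the long-run fees equal to $r$ after every history, so that provoking a punishment moves the price of $\A$ by only a bounded amount.

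\subsection{Identified users}
Together, the two theorems determine how much a cartel gains when anonymous payments are impossible. Define
\[
r^*(\beta)=\max\Bigl\{0,\ \sup_{1/m<\alpha\le\beta}\frac{(m-1)\alpha-1}{(1+\alpha)(m\alpha-1)}\Bigr\},
\]
with $r^*(\beta)=0$ if $\beta\le1/m$.

\begin{corollary}\label{cor:identified}
Consider the game \eqref{eq:stage} with constant service value $1$ and an identified ledger. For every $\delta$, every equilibrium has average fees at least $r^*(\beta)$. Every value in $(r^*(\beta),1)$ is the expected average fee of a pure equilibrium for $\delta$ close enough to $1$. Moreover, $r^*(\beta)=0$ exactly when $\beta\le 1/(m-1)$, and
\[
r^*(\beta)=\Bigl(\frac{m-1}{m+1}\Bigr)^2\qquad\text{for }\beta\ge\frac2{m-1}.
\]
\end{corollary}

The proof is in Appendix~\ref{app:identified}. With enough depth, even a cartel that sees every payment keeps less than a $4/m$ fraction of the service value.

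\subsection{Heterogeneous users}
We consider two fee rules, both with uniformly bounded values.
\begin{itemize}
\item \emph{Proportional allocation.} A type is a concave nondecreasing function $\theta_i$ on $[0,1]$, continuous and with $\theta_i(0)=0$. The payoff is $\theta_i(b_i/F)-b_i$, and $0$ if $F=0$.
\item \emph{Pay-as-bid.} There are $k<m$ slots, and a type $\theta_i\ge0$ is the value of one slot. The $k$ highest of the nonnegative bids win and are paid. Ties are broken by a fixed rule.
\end{itemize}
Let $\OPT$ be the expected optimal welfare of one round. Let $\alpha_i$ be the expected share of the capacity that user $i$ receives under a fixed optimal allocation rule, so that $\sum_i\alpha_i\le1$. Under pay-as-bid, $\alpha_i\le 1/k$ for all value distributions. The \emph{welfare} of an equilibrium is $\sum_iu_i+r$.

\begin{corollary}\label{cor:poa}
The following hold for every ledger, discount factor and history.
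\begin{enumerate}
\item Under proportional allocation with $\beta\ge\max_i\alpha_i$, every equilibrium has welfare at least $\OPT/2$.
\item Under pay-as-bid with $\beta\ge\max_i\alpha_i$, every equilibrium has welfare at least $(1-1/e)\OPT$.
\item Consider pay-as-bid with known values $\theta_1\ge\dots\ge\theta_m$ and $\beta\ge1/k$. Every pure equilibrium plays an efficient Nash equilibrium of the one-shot auction, with $F\ge k\theta_{k+1}$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:poa}. By Lemma~\ref{le:ic}, repeating a Bayes--Nash equilibrium of the one-shot game is an equilibrium. So equilibria exist whenever the one-shot game has one.

\section{Conclusions and research directions}
In the KLP model, a stable token leaves the threats of a user cartel intact. A floating claim on the fees lets each member insure herself against those threats. With anonymous payments and depth $1/m$, this makes the competitive fees a lower bound in every round of every equilibrium. In general fee games it replaces the minmax by the hedged minmax, and so carries one-shot welfare bounds over to patient players.

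Several assumptions limit these results. Purchases of stake are unobserved when they are made. Sellers who read the order flow could hold out for a higher price, as in \citet{GH}, and Proposition~\ref{pr:frictions} covers only a bounded markup. It would be useful to derive the depth from a model of trading. Validators take prices as given, and users cannot sign binding contracts. The exact bound in Theorem~\ref{th:two} also needs users to value the service equally and to have no other way of destroying surplus; Theorem~\ref{th:necessary} does not. Finally, hedging can also weaken threats that a designer wants to keep, such as the fall in the price of stake that should follow an attack. Choosing the depth so as to balance the two effects is an open problem.

\appendix
\section{Postponed Proofs}

\subsection{Proof of Lemma~\ref{le:ic}}\label{app:ic}
The formula for the right-hand side follows from
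\[
U_i(h)=\E_\sigma[\pi_i+\delta U_i(h')],\qquad G(h)=\bar F(h)+\delta\,\E_\sigma G(h').
\]
Suppose that user $i$ holds $\alpha/\kappa$ and plays $a_i$ for one round, and then returns to $\sigma$. By \eqref{eq:gain} she obtains
\[
\E_{a_i,\sigma_{-i}}\bigl[\pi_i+\delta\,(U_i+\alpha G)(h')\bigr]-\alpha\delta\,\E_\sigma G(h').
\]
Inequality \eqref{eq:ic} says exactly that this is at most $U_i(h)$. So \eqref{eq:ic} is necessary.

Conversely, assume \eqref{eq:ic} and let user $i$ follow any strategy from $h=h_0$. Let $Z_t$ be her discounted payoff in the first $t$ rounds, trading gains included, plus $\delta^tU_i(h_t)$. The play of the others depends only on the public history and on fresh randomness. Hence \eqref{eq:ic} gives $\E Z_{t+1}\le\E Z_t$, and so $\E Z_t\le U_i(h)$. Her payoff per round is bounded above and $U_i$ is bounded. Letting $t\to\infty$ shows that her expected total payoff is at most $U_i(h)$. \qed

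\subsection{Proof of Theorem~\ref{th:sufficient}}\label{app:sufficient}
\paragraph{Punishments.} Fix $i$, and consider the convex hull of the points
\[
\bigl(\BR_i(a)-u_i,\ \ \BR_i(a)+\beta F(a)-u_i-\beta r\bigr)\in\mathbb R^2
\]
over all action profiles $a$. Suppose that it misses the open negative quadrant. By separation, there is $\lambda\in[0,1]$ such that $(1-\lambda)x+\lambda y\ge0$ at each of its points $(x,y)$. This gives $g_i^{\rm pure}(\lambda\beta)\ge u_i+\lambda\beta r$, contrary to the hypothesis. So the hull contains a point with both coordinates negative. Consequently there are $\eta>0$ and finitely supported lotteries $\mu^1,\dots,\mu^m$ over action profiles with
\begin{equation}\label{eq:punish}
\E_{\mu^i}[\BR_i+\alpha F]\le u_i+\alpha r-3\eta\qquad\text{for all }\alpha\in[0,\beta].
\end{equation}
Here we used that both sides are affine in $\alpha$.

Put $u^0=u$ and $u^i=u-\eta e_i$, where $e_i$ is the $i$th unit vector. Decrease $\eta$ so that $(u^i,r)\in\mathcal C$ for all $i$. For $0\le i\le m$, choose a finitely supported lottery $\nu^i$ with mean payoffs $u^i$ and mean fees $r$.

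Let $d_j(a)=\BR_j(a)-\pi_j(a)\ge0$. Let $M$ be $\eta$ plus the maximum of $d_j(a)$ over all users $j$ and all $a$ in the supports of these lotteries. Define
\[
q_i(a)=\frac{d_i(a)+\eta}{M}\in\Bigl[\frac\eta M,1\Bigr],\qquad \bar q_i=\E_{\mu^i}q_i .
\]

\paragraph{The profile.} The states are $\Nor_0,\dots,\Nor_m$ and $\Pun_1,\dots,\Pun_m$, and play starts in $\Nor_0$. All lotteries use the public random numbers.
\begin{itemize}
\item In $\Nor_i$, an action profile is drawn from $\nu^i$ and the state does not change.
\item In $\Pun_i$, an action profile $a$ is drawn from $\mu^i$. The next state is $\Nor_i$ with probability $q_i(a)$, and $\Pun_i$ otherwise.
\item In any state, if user $j$ alone deviates, the next state is $\Pun_j$. Simultaneous deviations are ignored.
\end{itemize}
This profile is pure, and its expected average payoffs and fees are $(u,r)$.

\paragraph{Continuation values.} Fix a user $j$ and $\alpha\in[0,\beta]$. Let $J(z)$ be the expectation of $U_j+\alpha G$ in state $z$, before the action profile is drawn. Then
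\[
J(\Nor_i)=\frac{u^i_j+\alpha r}{1-\delta},\qquad
J(\Pun_i)=\E_{\mu^i}[\pi_j+\alpha F]+\delta\bigl(\bar q_iJ(\Nor_i)+(1-\bar q_i)J(\Pun_i)\bigr).
\]
Therefore
\[
\Delta_i:=J(\Nor_i)-J(\Pun_i)=\frac{u^i_j+\alpha r-\E_{\mu^i}[\pi_j+\alpha F]}{1-\delta+\delta\bar q_i}.
\]
The denominator is at least $\eta/M$, so $|\Delta_i|$ is bounded uniformly in $\delta$ and $\alpha$. For $i=j$, \eqref{eq:punish} shows that the numerator is at least $\E_{\mu^j}d_j+2\eta=M\bar q_j+\eta$. Hence, for all $\delta$ close enough to $1$, uniformly in $j$ and $\alpha$,
\begin{equation}\label{eq:patient}
\delta\Delta_j\ge M\qquad\text{and}\qquad \frac{\eta}{1-\delta}\ge\max_i|\Delta_i| .
\end{equation}

\paragraph{Incentives.} We verify \eqref{eq:ic} when $a$ has been drawn. A deviation by $j$ gains at most $d_j(a)\le M$ in the current round and leads to the value $J(\Pun_j)$. There are three cases.
\begin{enumerate}
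\item In state $\Pun_j$, the discounted loss is $\delta q_j(a)\Delta_j\ge Mq_j(a)\ge d_j(a)$.
\item In state $\Nor_j$, it is $\delta\Delta_j\ge M$.
\item In any other state, compliance leads to some $\Nor_i$ or $\Pun_i$ with $i\ne j$. We have $J(\Nor_i)=J(\Nor_j)+\eta/(1-\delta)$, so by \eqref{eq:patient} each of these states has value at least $J(\Nor_j)$. The loss is again at least $\delta\Delta_j\ge M$.
\end{enumerate}
By Lemma~\ref{le:ic}, the profile is an equilibrium. \qed

\subsection{Proof of Corollary~\ref{cor:identified}}\label{app:identified}
We first compute the hedged minmax. Let $w\le F(\mu)$ be the expected total payment of the users other than $i$. By Jensen's inequality, a payment $b>0$ earns user $i$ at least $b/(b+w)-b$. Hence $\BR_i(\mu)\ge(1-\sqrt w)_+^2$, with equality if $\mu$ is pure. Moreover,
\begin{equation}\label{eq:min}
\min_{w\ge0}\bigl[(1-\sqrt w)_+^2+\alpha w\bigr]=\frac{\alpha}{1+\alpha},
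\end{equation}
and the minimum is attained at $w=(1+\alpha)^{-2}$. Taking the pure profile in which one other user pays this amount and the rest pay nothing, we get $g_i(\alpha)=g_i^{\rm pure}(\alpha)=\alpha/(1+\alpha)$.

Since $\sum_iu_i+r\le1$, Theorem~\ref{th:necessary} gives
\begin{equation}\label{eq:constraint}
m\Bigl(\frac\alpha{1+\alpha}-\alpha r\Bigr)\le1-r\qquad\text{for all }\alpha\in[0,\beta].
\end{equation}
For $\alpha>1/m$ this is equivalent to $r\ge f(\alpha)$, where $f(\alpha)$ is the fraction in the definition of $r^*$. This proves the lower bound.

Now let $r\in(r^*(\beta),1)$. Then \eqref{eq:constraint} is strict for $\alpha\in(1/m,\beta]$. It is also strict for $\alpha\in[0,1/m]$: this is clear at $\alpha=0$, and otherwise the left side is less than $m\alpha(1-r)$. By compactness, we can choose $u_1=\dots=u_m>0$ with $\sum_iu_i+r<1$ and $u_i+\alpha r>\alpha/(1+\alpha)$ on $[0,\beta]$.

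To apply Theorem~\ref{th:sufficient}, it remains to see that $\mathcal C$ contains the open set of positive vectors $(u,r)$ with $T:=\sum_iu_i+r<1$. Put $b=r/T$. With probability $u_i/(1-b)$, let user $i$ alone pay $b$. These probabilities add up to $T$. With the remaining probability let nobody pay. This lottery has mean $(u,r)$, as required.

Finally, for $\alpha>1/m$ we have $f(\alpha)>0$ exactly when $\alpha>1/(m-1)$. Let $r_0=(\frac{m-1}{m+1})^2$, so that $m(1-\sqrt{r_0})^2=1-r_0$. Taking $w=r_0$ in \eqref{eq:min} shows that $r_0$ satisfies \eqref{eq:constraint} for every $\alpha\ge0$. Thus $f(\alpha)\le r_0$ for all $\alpha>1/m$, and substitution gives $f(2/(m-1))=r_0$. \qed

\subsection{Proof of Corollary~\ref{cor:poa}}\label{app:poa}
Let $\OPT_i$ be the expected value that user $i$ receives under the optimal allocation rule. For the first two items we show that every stage profile $\mu$ with finite expected fees satisfies
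\begin{equation}\label{eq:cover}
\BR_i(\mu)+\alpha_iF(\mu)\ge\gamma\,\OPT_i,
\end{equation}
with $\gamma=1/2$ and $\gamma=1-1/e$ respectively. Theorem~\ref{th:necessary} then gives $u_i+\alpha_ir\ge\gamma\,\OPT_i$. Summing over $i$, and using $\sum_i\alpha_i\le1$ and $r\ge0$, proves both items.

The deviations that prove \eqref{eq:cover} are those of \citet{CV} and \citet{ST}. In both, user $i$ draws a fresh sample of the other users' types. She then computes her optimal share $x$ for her true type and this sample. Thus $\E x=\alpha_i$, and $(\theta_i,x)$ is independent of the others' actual bids.

\begin{enumerate}
\item {\bf Proportional allocation.} Let $Y$ be the total payment of the others, and fix $z>F(\mu)\ge\E Y$. User $i$ pays $xz$. Her share is then at least $xz/(z+Y)$, which by concavity is worth at least $\theta_i(x)\,z/(z+Y)$. By Jensen's inequality, $\E[z/(z+Y)]\ge1/2$. So $\BR_i(\mu)\ge\OPT_i/2-\alpha_iz$. Let $z\downarrow F(\mu)$.

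\item {\bf Pay-as-bid.} Let $\tau$ be the $k$th highest bid of the others. Under $\mu$, every winning bid is at least $\tau$, so $\E\tau\le F(\mu)/k$. If $x=0$ or $\theta_i=0$, user $i$ bids $0$ and has a nonnegative payoff. Otherwise she draws a bid $b\in[0,(1-1/e)\theta_i]$ with density $1/(\theta_i-b)$. Given $\tau$, this earns $((1-1/e)\theta_i-\tau)_+$ in expectation. Since $x>0$ with probability $k\alpha_i$, we get $\BR_i(\mu)\ge(1-1/e)\OPT_i-k\alpha_i\,\E\tau$, and \eqref{eq:cover} follows.

\item {\bf Known values.} In a pure stage profile $\tau\le F/k$, and bidding just above $\tau$ shows that $\BR_i\ge\theta_i-F/k$. Hence $g_i^{\rm pure}(1/k)\ge\theta_i$, and clearly $g_i^{\rm pure}(0)\ge0$. By Theorem~\ref{th:necessary}, at every history
\[
u_i+r/k\ge\theta_i\quad(i\le k),\qquad u_i\ge0\quad(i>k).
\]
The left sides add up to the welfare, which is at most $\theta_1+\dots+\theta_k$. So all these inequalities are equalities at every history, and every round is efficient.

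Now apply \eqref{eq:ic} with $\alpha=1/k$ for $i\le k$, and with $\alpha=0$ for $i>k$. In each case $U_i+\alpha G$ is constant, so the continuation terms cancel and user $i$ plays a one-shot best response. One of the users $1,\dots,k+1$ has no slot, and she would outbid any winning bid below $\theta_{k+1}$. Therefore $F\ge k\theta_{k+1}$. \qed
\end{enumerate}

\end{document}
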